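# Uniform Logarithmic Rates for Nonexpansive Nonself-Mappings Force Weak Hilbert Spaces, but Not Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Banach spaces in which fixed points of nonself-mappings can be approximated at a guaranteed rate. Suppose that, on every closed convex subset of the unit ball of a real Banach space $X$, some method finds an $\varepsilon$-fixed point of every nonexpansive nonself-mapping having a fixed point, within $\exp(A\varepsilon^{-a})$ evaluations. The method may be randomized. We prove that $X$ is then a weak Hilbert space, and that its $n$-dimensional subspaces are within distance $C(\log^* n)^2$ of Euclidean space. The conclusion cannot be strengthened to isomorphism with a Hilbert space. We construct a reflexive space containing no copy of $\ell_2$ in which a bound of this form holds, even for approximate common solutions of a monotone equilibrium problem and finitely many strictly pseudocontractive nonself-mappings.

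## 1. Introduction

Let $X$ be a real Banach space with closed unit ball $B_X$, and let $K\subset X$ be nonempty, closed and convex. The equilibrium problem for a bifunction $F:K\times K\to\mathbb R$ asks for $x\in K$ with

$$F(x,y)\ge 0,\quad \forall y\in K. \tag{1.1}$$

Its solution set is denoted by $\mathrm{EP}(F)$. For $k\in[0,1)$, we call $T:K\to X$ a $k$-strict pseudocontraction if $kI+(1-k)T$ is nonexpansive. In a Hilbert space this is the class of Browder and Petryshyn [1]. We write $F(T)$ for the fixed point set of $T$.

Building on Acedo and Xu [2] and on S. Takahashi and W. Takahashi [3], Wen [4] proposed a parallel iteration in Hilbert spaces for finding a point of

$$\mathcal F=\mathrm{EP}(F)\cap\bigcap_{i=1}^N F(T_i), \tag{1.2}$$

where the $T_i$ are strictly pseudocontractive nonself-mappings. No boundary condition is imposed. The iterates may leave $K$, and the resolvent of $F$ brings them back without increasing their distance from any solution.

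It is this last step that is missing in other spaces. Banach space results typically assume that $K$ is a nonexpansive retract [5], or replace nonexpansiveness by a condition involving a Lyapunov functional [6, 7]. In dimension at least three, only Hilbert spaces have nonexpansive retractions onto all closed convex sets [8]. That classical fact excludes one way of designing a method, but says nothing about other ways or about equivalent norms. We ask how much Hilbert structure is needed by *any* method with a guaranteed rate. It turns out to be enough to consider $F=0$, $N=1$ and $k=0$.

**Definition 1.1.** Let $Q_X(\varepsilon)$ be the least $n$ with the following property, or $\infty$ if there is none. For every nonempty closed convex $K\subset B_X$ there is a rule that chooses $x_1,\dots,x_n\in K$, each $x_i$ depending on $Tx_1,\dots,Tx_{i-1}$ and on a random seed, such that

$$\mathbb P\Big(\min_{i\le n}\|x_i-Tx_i\|\le\varepsilon\Big)\ge\tfrac12$$

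for every nonexpansive $T:K\to X$ with $F(T)\ne\emptyset$. The rule may depend on $K$ and $\varepsilon$, and its computations are unrestricted. We say that $X$ has a *logarithmic rate* if there are $A,a>0$ such that

$$\log Q_X(\varepsilon)\le A\varepsilon^{-a},\quad 0<\varepsilon\le1. \tag{1.3}$$

This is a weak requirement. It holds whenever the worst-case residual after $n$ evaluations is $O((\log n)^{-c})$ for some $c>0$. In a Hilbert space the iteration $x_{n+1}=P_K(\frac12x_n+\frac12Tx_n)$ gives $Q_X(\varepsilon)=O(\varepsilon^{-2})$. For *self*-mappings, $O(\varepsilon^{-2})$ evaluations suffice in every Banach space [9]. Further query bounds for self-mappings in $\ell_p$ norms appear in [10].

Theorem 3.1 shows that nonself-mappings behave very differently. A space with a logarithmic rate is a weak Hilbert space in the sense of Pisier [11], and each of its $n$-dimensional subspaces $E$ satisfies

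$$d(E,\ell_2^n)\le C(\log^*n)^2,\quad n\ge2.$$

Here $d$ is the Banach–Mazur distance, and $\log^*n$ is the number of applications of $\log_2$ needed to bring $n$ down to at most $1$. No convexity or smoothness of $X$ is assumed, and both conclusions are invariant under renorming. Theorem 3.3 shows that a space with a logarithmic rate may nevertheless contain no copy of $\ell_2$.

The closest result in form is that of Johnson and Naor [12]. They proved that the Johnson–Lindenstrauss lemma forces $d(E,\ell_2^n)\le2^{2^{O(\log^*n)}}$, and that it holds in the convexified Tsirelson space. From their paper we take the idea of a recursion from $n$ to a function of size polylogarithmic in $n$, and the choice of a Tsirelson space as an example. Our first two steps combine the hidden-bump technique of oracle complexity [13] with Opial's two-valued example in $L^p$ [14]. The main new steps are a sampling principle for Gaussian sums deduced from (1.3), and the renorming in Theorem 3.3.

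## 2. Preliminaries

Bifunctions are assumed to satisfy the usual conditions.

- (A1) $F(x,x)=0$ on $K$.
- (A2) $F(x,y)+F(y,x)\le0$ on $K\times K$.
- (A3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$ for $x,y,z\in K$.
- (A4) Each $F(x,\cdot)$ is convex and lower semicontinuous.

Let $J$ be the normalized duality mapping, and fix $r>0$. An *evaluation of the resolvent* at $x\in X$ returns $z\in K$ and $z^*\in J(z-x)$ with

$$F(z,y)+\tfrac1r\,z^*(y-z)\ge0,\quad\forall y\in K. \tag{2.1}$$

In a reflexive space such pairs exist. Apply the existence theorem of [15] to $F(z,y)+(\|y-x\|^2-\|z-x\|^2)/2r$, and use the subdifferential sum rule. For $F=0$, the point $z$ is a nearest point to $x$ in $K$. By (A2) and (2.1),

$$z^*(p-x)\ge\|z-x\|^2,\quad\forall p\in \mathrm{EP}(F). \tag{2.2}$$

We identify $x=(x_1,\dots,x_n)\in X^n$ with the operator $\ell_2^n\to X$ sending $e_i$ to $x_i$. With independent standard Gaussian variables $g_i$, put

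$$\ell(x)=\mathbb E\Big\|\sum_i g_ix_i\Big\|,\qquad s(x)=\Big(\sum_i\|x_i\|^2\Big)^{1/2},\qquad w(x)=\sup_{f\in B_{X^*}}\Big(\sum_i f(x_i)^2\Big)^{1/2}.$$

Thus $w(x)$ is the operator norm of $x$. Recall that $\ell(xU)\le\|U\|\ell(x)$ for every matrix $U$. In particular, $\ell((c_ix_i)_i)$ is nondecreasing in each $|c_i|$. Let $M(n)$ be the least $M\ge1$ such that

$$M^{-1}s(x)\le\ell(x)\le Ms(x),\quad\forall x\in X^n.$$

The function $M$ is nondecreasing. Projections on $\ell_2^n$ are always orthogonal.

A *greedy basis* for $x$ is an orthonormal basis $(u_j)$ of $\ell_2^n$ in which $u_j$ maximizes $\|xu\|$ over unit vectors orthogonal to $u_1,\dots,u_{j-1}$. Write $a_j=\|xu_j\|$, and let $P_j$ be the projection onto the span of $u_1,\dots,u_j$. The $a_j$ are nonincreasing, and

$$w(x(I-P_j))=a_{j+1},\qquad \sum_{i\le j}a_i^2\le M(j)^2\ell(x)^2. \tag{2.3}$$

We shall use the following published results.

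**Lemma 2.1** (see [16, 17]). *There is an absolute constant $C$ with these properties.*

1. *Let $\zeta$ be a standard Gaussian vector in $\mathbb R^n$, or a vector with independent coordinates in $[-1,1]$. If $\psi:\mathbb R^n\to\mathbb R$ is convex and $\Lambda$-Lipschitz, then $\mathbb P(|\psi(\zeta)-\mathbb E\psi(\zeta)|\ge t)\le4e^{-t/(C\Lambda)}$ for $t>0$.*
2. *If $Z_1,\dots,Z_m$ are independent, finitely valued random vectors in $X$ with $\|Z_i\|\le b$, then*
$$\mathbb E\sup_{f\in B_{X^*}}\Big|\sum_i\big(f(Z_i)^2-\mathbb Ef(Z_i)^2\big)\Big|\le Cb\,\mathbb E\,\ell(Z_1,\dots,Z_m).$$

Part 1 is a weak form of the Gaussian and Talagrand concentration inequalities. Part 2 follows from symmetrization and [17, Theorem 4.12].

**Lemma 2.2** (Maurey and Pisier [18]). *If no $\ell_p$ with $p\in[1,\infty)\setminus\{2\}$ is finitely representable in $X$, then $X$ has every type less than $2$ and every cotype greater than $2$. Consequently, $M(n)\le C_\delta n^\delta$ for every $\delta>0$.*

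**Lemma 2.3** (Kwapień; Figiel, Lindenstrauss and Milman; see [12, Section 2]). *Every $n$-dimensional $E\subset X$ satisfies $d(E,\ell_2^n)\le CM(n^2)^2$, with $C$ absolute.*

A space $X$ is a *weak Hilbert space* if there is a constant $C$ such that every finite-dimensional subspace $E$ contains a subspace of dimension at least $(\dim E)/C$ that is $C$-isomorphic to a Euclidean space and $C$-complemented in $X$.

**Lemma 2.4** (Pisier [11, Chapters 12–15]). *$X$ is a weak Hilbert space if and only if there is $C$ such that $|\det(f_i(x_j))_{i,j\le n}|\le C^n$ for all $n$, all $x_j\in B_X$ and all $f_i\in B_{X^*}$. A weak Hilbert space is reflexive and has the approximation property. If it has a symmetric basis, it is isomorphic to $\ell_2$.*

**Lemma 2.5** (Johnson's modified Tsirelson norm; see [19] and [12, Section 3]). *There is a lattice norm $\|\cdot\|_T$ on the finitely supported sequences such that*

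$$\sum_{j\le(n+1)^n}\|1_{A_j}\mu\|_T\le2\|\mu\|_T$$

*for all $n$ and all disjoint sets $A_j\subset[n,\infty)$, and whose completion under $f\mapsto\|f^2\|_T^{1/2}$ is reflexive and contains no copy of $\ell_2$.*

The next proposition uses the Carathéodory argument behind Lemma 2.3.

**Proposition 2.6.** *If $x\in X^n$ and $P$ is a projection of rank $d\ge1$, then*

$$s(xP)\le M(d^2)\ell(xP),\qquad \ell(xP)\le M(d^2)s(x).$$

*Proof.* Let $H$ be the range of $P$, and put $h_i=Pe_i$. Ignoring zero vectors $h_i$, consider the compact polytope $\{\lambda\ge0:\sum\lambda_ih_i\otimes h_i=I_H\}$. It contains $(1,\dots,1)$, and its vertices have at most $d^2$ nonzero coordinates. Hence, for any linear map $W$ from $H$ to a normed space, there are at most $d^2$ vectors $b_i=\sqrt{\lambda_i}\,h_i$ with

$$\sum b_i\otimes b_i=I_H,\qquad \sum\|Wh_i\|^2\le\sum\|Wb_i\|^2.$$

Taking $W=x|_H$ proves the first inequality, because $\ell((xb_i)_i)=\ell(xP)$.

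For the second, let $E$ be the span of the $x_i$ and let $\gamma$ be a standard Gaussian vector in $H$. Choose $f_\gamma\in B_{E^*}$ measurably, with $f_\gamma(x\gamma)=\|x\gamma\|$. Define $W:H\to E^*$ by $Wh=\mathbb E\langle\gamma,h\rangle f_\gamma$. Then

$$\ell(xP)=\sum(Wh_i)(x_i)\le s(x)\Big(\sum\|Wb_i\|^2\Big)^{1/2}.$$

For suitable $v_i\in E$ with $s(v)=1$, the last factor equals

$$\sum(Wb_i)(v_i)\le\mathbb E\Big\|\sum\langle\gamma,b_i\rangle v_i\Big\|\le\ell(v)\le M(d^2).$$

The middle inequality holds because the Gram matrix of the $b_i$ is a projection. ∎

## 3. Main Results

**Theorem 3.1.** *Let $X$ be a real Banach space with a logarithmic rate. Then $X$ is a weak Hilbert space. Moreover, there is $C$ such that every subspace $E\subset X$ of dimension $n\ge2$ satisfies*

$$d(E,\ell_2^n)\le C(\log^*n)^2.$$

*Proof.* Below, $C$ denotes constants depending only on $X,A,a$, and "large $n$" refers to a threshold depending on the same data.

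**Step 1. An Opial-type inequality.** Call a random vector $V$ in a finite-dimensional subspace of $X$ *$\sigma$-concentrated* if

$$\mathbb P(|\phi(V)-\mathbb E\phi(V)|\ge t)\le8e^{-t/\sigma}$$

for all $t>0$ and all convex $1$-Lipschitz $\phi:X\to\mathbb R$. We claim that if such a $V$ has mean zero, then

$$\mathbb E\|V\|\le\mathbb E\|V-y\|+6\varepsilon\,\mathbb E\|V\|+C\varepsilon^{-a-1}\sigma,\quad y\in X,\ 0<\varepsilon\le\tfrac12. \tag{3.1}$$

By scaling, assume $\mathbb E\|V\|=1/2$. The function $\tau(x)=\mathbb E\|V-x\|$ is convex and $1$-Lipschitz. We may assume $\tau(y)\le\tau(0)-3\varepsilon$, since otherwise (3.1) holds. Choose $f\in\partial\tau(0)$ and a finite-dimensional subspace $E$ containing $y$ and the values of $V$. Put

$$K=\{x\in B_E:f(x)\ge-\varepsilon\},\qquad \beta=8e^{-\varepsilon/\sigma}.$$

Every $x\in K$ satisfies $\tau(x)\ge\tau(y)+2\varepsilon$, and hence $\|x-y\|\ge2\varepsilon$. The event

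$$\Omega=\{V\in K,\ \|V-y\|\le\tau(y)+\varepsilon\}$$

has probability at least $1-3\beta$. For each $x\in K$,

$$\mathbb P\big(\Omega\cap\{\|V-x\|<\|V-y\|\}\big)\le\mathbb P\big(\|V-x\|<\tau(x)-\varepsilon\big)\le\beta. \tag{3.2}$$

For $v\in K$, define

$$T_vx=y+\Big(1-\frac{\|x-v\|}{\|y-v\|}\Big)_+(v-y).$$

This mapping is nonexpansive and fixes $v$. It equals $y$ whenever $\|x-v\|\ge\|y-v\|$.

Take a rule for $K$ with $n=Q_X(\varepsilon)$ queries. Let $x_1,\dots,x_n$ be the points it chooses when every answer is $y$. If none satisfies $\|x_i-v\|<\|y-v\|$, then the run on $T_v$ is identical and fails. Thus, for each $v\in K$, one of them satisfies this inequality with probability at least $1/2$.

Integrating over $v=V$ on $\Omega$ and using (3.2) gives $(1-3\beta)/2\le n\beta$. Hence $n\ge1/(5\beta)$. By (1.3), $\varepsilon/\sigma\le A\varepsilon^{-a}+\log40$. Therefore $\mathbb E\|V\|=1/2\le C\varepsilon^{-a-1}\sigma$, which proves (3.1).

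**Step 2. A first estimate.** We claim that

$$M(n)\le C_\delta n^\delta\quad\text{for every }\delta>0. \tag{3.3}$$

Otherwise, by Lemma 2.2, some $\ell_p$ with $p\in[1,\infty)\setminus\{2\}$ is finitely representable in $X$. Let $\xi$ equal $1$ with probability $1/3$ and $-1/2$ otherwise. Put $h(t)=\mathbb E|\xi-t|^p$. Then $\mathbb E\xi=0$ and

$$h'(0)=-\tfrac p3(1-2^{2-p})\ne0.$$

Take $x_1,\dots,x_n\in X$ that are $(1+1/n)$-equivalent to the basis of $\ell_p^n$, and independent copies $\xi_i$ of $\xi$. By Lemma 2.1, $V=\sum\xi_ix_i$ is $Cw(x)$-concentrated, and $w(x)=o(n^{1/p})$. Apply (3.1) with $y=t\sum x_i$ and divide by $n^{1/p}$. Letting $n\to\infty$ and then $\varepsilon\to0$ gives $h(0)\le h(t)$ for every $t$. This contradicts $h'(0)\ne0$.

**Step 3. Halving a Gaussian sum.** Let $n$ be even and $x\in X^n$. From each pair $(x_{2i-1},x_{2i})$, keep one member, chosen uniformly and independently, and multiply it by $\sqrt2$. Call the resulting sequence $\hat x$. With $b=6a+11$, we claim that

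$$|\mathbb E\,\ell(\hat x)-\ell(x)|\le\eta\,\ell(x)+C\eta^{-b}(\log n)\,w(x),\quad0<\eta\le1. \tag{3.4}$$

Write $\ell=\ell(x)$ and $w=w(x)$. Let $\theta_1,\theta_3,\dots$ be independent random signs, put $\theta_{2i}=-\theta_{2i-1}$, and define

$$\Phi(t)=\mathbb E\Big\|\sum_i\sqrt{1+t\theta_i}\,g_ix_i\Big\|,\quad0\le t\le1.$$

Then $\Phi(0)=\ell$, $\Phi(1)=\mathbb E\,\ell(\hat x)$ and $\Phi\le\sqrt2\,\ell$. With $c=\eta/3$, we also have $|\Phi(1)-\Phi(1-c^2)|\le c\ell$.

Fix $t,t'\in[0,1-c^2]$ and put $h=(t'-t)/(2c)$. Using further independent standard Gaussian variables $\chi_i$, set

$$V=\sum_i\Big(c\theta_i\chi_i+\sqrt{1+t\theta_i-c^2}\,g_i\Big)x_i,\qquad Z=\sum_i\chi_ix_i.$$

Given the signs, the coefficients of $V$ are independent centered Gaussians with variances $1+t\theta_i$. Those of $V+hZ$ have variances

$$1+h^2+t'\theta_i\le(1+h^2/c^2)(1+t'\theta_i).$$

Consequently,

$$\mathbb E\|V\|=\Phi(t),\qquad \mathbb E\|V+hZ\|\le\Phi(t')+h^2c^{-2}\ell. \tag{3.5}$$

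Now condition on $\chi$ instead. Then $Z$ is fixed and $V$ has mean zero. We check that $V$ is concentrated. Let $\phi$ be convex and $1$-Lipschitz. For fixed signs, $\phi(V)$ is a convex $\sqrt2\,w$-Lipschitz function of $g$. Write $\sqrt{1+t\theta_i-c^2}=\alpha+\alpha'\theta_i$, where $|\alpha'|\le1$. The function

$$\theta\longmapsto\mathbb E_g\,\phi\Big(\sum_i\big(\alpha g_i+\theta_i(c\chi_i+\alpha'g_i)\big)x_i\Big)$$

is convex on $\mathbb R^n$. By the Cauchy–Schwarz inequality, its Lipschitz constant is at most $w(1+\max_i|\chi_i|)$. Apply Lemma 2.1 first to $g$ and then to the $n/2$ independent signs. It follows that, given $\chi$, the vector $V$ is $Cw(1+\max_i|\chi_i|)$-concentrated.

Apply (3.1) with $y=-hZ$, average over $\chi$, and use (3.5). Since $t$ and $t'$ may be interchanged,

$$|\Phi(t)-\Phi(t')|\le(t-t')^2c^{-4}\ell+9\varepsilon\ell+C\varepsilon^{-a-1}(\log n)w.$$

Divide $[0,1-c^2]$ into $m=\lceil c^{-5}\rceil$ equal intervals and take $\varepsilon=c/(9m)$. Summing over these intervals proves (3.4).

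**Step 4. Sampling.** Put $B=2b+3$ and

$$L=\log_2n,\qquad R=L^{B+1},\qquad q=\lceil R^4\rceil.$$

Let $n'$ be the least power of two with $n'\ge q^{10}$. Thus $n'$ is bounded by a fixed power of $\log n$ for large $n$.

We claim that, for large $n$ and each $z\in X^n$, there is a finitely valued random matrix $U:\ell_2^{n'}\to\ell_2^n$ such that $\mathbb E\,s(xU)\le s(x)$ for all $x\in X^n$, and

$$\mathbb E\,s(zU)\ge(1-1/L)s(z),\qquad \mathbb E\,w(zU)\le w(z)+Cq^{-2}s(z), \tag{3.6}$$

$$|\mathbb E\,\ell(zU)-\ell(z)|\le\frac{\ell(z)+s(z)}L+L^Bw(z). \tag{3.7}$$

Assume $s=s(z)>0$. Replace the $i$th entry by $n_i=\max\{1,\lceil n\|z_i\|^2/s^2\rceil\}$ copies, each divided by $\sqrt{n_i}$. Append zeros until the length is a power of two in $[2n,4n)$. Applied to any sequence, these operations preserve $\ell$, $s$ and $w$. Now halve repeatedly as in Step 3 until the length is $n'$. This defines $U$, and $\mathbb E\,s(xU)^2=s(x)^2$ for every $x$.

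Let $Z$ be the sequence obtained from $z$ when the length is $m$. Its entries are independent and have norm at most $2s/\sqrt m$. Moreover,

$$\mathbb E\,s(Z)^2=s^2,\qquad \mathbb E\sum_i f(Z_i)^2=\sum_i f(z_i)^2\quad(f\in X^*).$$

The variance of $s(Z)^2$ is at most $16s^4/m$, so $\mathbb E|s(Z)-s|\le4s/\sqrt m$. By Lemma 2.1(2) and (3.3),

$$\mathbb E\,w(Z)^2\le w(z)^2+Cs^2M(m)m^{-1/2}\le w(z)^2+Cs^2m^{-2/5}.$$

These estimates prove (3.6). They also give its second inequality at every intermediate stage.

Let $\ell_j$ be the expected value of $\ell$ after $j$ halvings. Applying (3.4) with $\eta=1/(8L^2)$ gives

$$|\ell_{j+1}-\ell_j|\le\eta\ell_j+\Delta,\qquad \Delta=CL^{2b+1}\big(w(z)+q^{-2}s\big).$$

There are at most $2L$ halvings. Hence $\ell_j\le2(\ell_0+2L\Delta)$ throughout, and the total change is at most $\ell_0/L+3L\Delta$. This proves (3.7) for large $n$.

**Step 5. A second estimate.** Let $n$ be large and $x\in X^n$. Using a greedy basis, put $y=xP_q$ and $z=x-y$. By (2.3) and (3.3),

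$$w(z)\le M(q)q^{-1/2}\ell(x)\le C\ell(x)/R. \tag{3.8}$$

Apply the definition of $M(n')$ to $zU$, and use (3.6)–(3.8). We obtain

$$\ell(z)\le2M(n')s(z)+C\ell(x)/L,\qquad \tfrac12s(z)\le M(n')\big(C\ell(x)+s(z)/L\big).$$

By (3.3), $M(n')/L\to0$. Thus $s(z)\le CM(n')\ell(x)$.

Proposition 2.6 gives $s(y)\le M(n')\ell(y)$ and $\ell(y)\le M(n')s(x)$. It follows that

$$s(x)\le CM(n')\ell(x),\qquad s(z)\le2M(n')^2s(x),$$

and then that $\ell(x)\le CM(n')^3s(x)+C\ell(x)/L$. Therefore $M(n)\le CM(n')^3$.

Applying this inequality twice, followed by (3.3) with a sufficiently small $\delta$, gives

$$M(n)\le C\lambda^{1/12},\qquad\text{where }\lambda=\lambda(n)=\log L. \tag{3.9}$$

**Step 6. Two estimates with constants independent of $n$.** We show that, for large $n$, every $x\in X^n$ satisfies

$$s(x)\le C\big(\ell(x)+Rw(x)\big), \tag{3.10}$$

and admits a projection $P$ with

$$\operatorname{rank}P\le q^2,\qquad \ell(x(I-P))\le Cs(x). \tag{3.11}$$

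Let $G(n)$ and $H(n)$ be the best constants in (3.10) and (3.11). Both are at most $M=M(n)$.

Apply the definition of $G(n')$ to the sample in Step 4. Since $R(n')\le L^B$ for large $n$, and $s\le M\ell$, inequalities (3.6) and (3.7) give

$$(1-1/L)s(x)\le G(n')(1+CM/L)\big(\ell(x)+Rw(x)\big).$$

Hence

$$G(n)\le(1+C\lambda^{-1/4})G(n'). \tag{3.12}$$

To estimate $H(n)$, assume $s(x)=1$. By (2.3), $\sum a_j^2\le M^4$. Since $\sum_{j=q}^{q^2}1/j\ge\log q\ge\lambda$, some $d\in[q,q^2]$ satisfies $da_d^2\le M^4/\lambda$. Put $y=xP_d$ and $z=x-y$. Then

$$\sqrt d\,w(z)\le M^2\lambda^{-1/2},\qquad \ell(z)\le M,\qquad s(z)\le M^2.$$

Let $U$ be the random matrix supplied by Step 4 for $z$. Then

$$\ell(z)\le\mathbb E\,\ell(zU)+CM^2/L,\qquad \sqrt d\;\mathbb E\,w(zU)\le CM^2\lambda^{-1/2}. \tag{3.13}$$

For each value of $U$, choose a projection $P'$ on $\ell_2^{n'}$ of rank at most $q(n')^2\le d$ such that

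$$\ell(xU(I-P'))\le H(n')s(xU).$$

Let $P''$ project onto the sum of the range of $P'$ and $(\ker yU)^\perp$. Its rank is at most $2d$, and

$$zU(I-P'')=xU(I-P')(I-P'').$$

Computing $\ell(zUP'')$ in an orthonormal basis of the range of $P''$, we get

$$\ell(zU)\le H(n')s(xU)+M\sqrt{2d}\,w(zU).$$

Take expectations and use (3.13) and (3.9). This yields

$$H(n)\le H(n')+CM^3\lambda^{-1/2}\le H(n')+C\lambda^{-1/4}. \tag{3.14}$$

For large $n$ we have $\lambda(n')\le\lambda(n)/2$. Thus the sum of $\lambda^{-1/4}$ along $n,n',n'',\dots$, stopped at a fixed threshold, is bounded independently of $n$. By (3.12) and (3.14), both $G$ and $H$ are bounded.

**Step 7. The conclusions.** Let $n$ be large. By (3.11) and Proposition 2.6,

$$\ell(x)\le(C+M(n'))s(x).$$

Apply (3.10) to the sequence $z$ in (3.8), and Proposition 2.6 to $xP_q$. This gives

$$s(x)\le(C+M(n'))\ell(x).$$

Hence $M(n)\le M(n')+C$. Since $n''\le\log_2n$ for large $n$, iteration yields $M(n)\le C\log^*n$. Lemma 2.3 now proves the distance estimate.

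It remains to verify the criterion of Lemma 2.4, and it suffices to treat large $n$. Let $x_j\in B_X$ and $f_i\in B_{X^*}$, and let $\Gamma=(f_i(x_j))_{i,j\le n}$. Choose $P$ as in (3.11) and put $z=x(I-P)$, so that $\ell(z)\le C\sqrt n$.

Take a greedy basis $(u_i)$ for $z$. As in (3.8), $Ra_{q+1}\le C\ell(z)$. Applying (3.10) to $(0,\dots,0,zu_{q+1},\dots,zu_n)$ gives $\sum_{i>q}a_i^2\le Cn$. Therefore

$$w(z(I-P_j))\le C\sqrt{n/j}\quad\text{for }j\ge2q.$$

Let $\sqrt n\le j\le n/3$. In the decomposition $x=(xP+zP_j)+z(I-P_j)$, the first term has rank at most $2j$. Each of the $n$ rows of the matrix obtained by applying the $f_i$ to the second term has Euclidean norm at most $C\sqrt{n/j}$. Thus $\Gamma$ is within Hilbert–Schmidt distance $Cn/\sqrt j$ of a matrix of rank at most $2j$.

The singular values of $\Gamma$ therefore satisfy $\sigma_{3j}\le Cn/j$. Hence $\sigma_i\le Cn/i$ for $i\ge4\sqrt n$, while $\sigma_i\le n$ for every $i$. Consequently,

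$$|\det\Gamma|\le n^{4\sqrt n}\,C^n\,\frac{n^n}{n!}\le C_1^n$$

for a constant $C_1$. By Lemma 2.4, $X$ is a weak Hilbert space. ∎

Lemma 2.4 and the Hilbert space bound from the introduction give the following consequence.

**Corollary 3.2.** *A real Banach space that has a logarithmic rate in some equivalent norm is reflexive and has the approximation property. A real Banach space with a symmetric basis has such a norm if and only if it is isomorphic to $\ell_2$.*

Thus no equivalent norm on $\ell_p$ or $L^p[0,1]$, $p\ne2$, has a logarithmic rate. The same holds for every separable Orlicz sequence space not isomorphic to $\ell_2$, however close its Orlicz function is to $t^2$.

We now show that Theorem 3.1 cannot end with a Hilbert space, even if rates are required for the full problem (1.2).

**Theorem 3.3.** *There are an infinite-dimensional reflexive Banach space $X$ containing no copy of $\ell_2$, a constant $C$ and a deterministic method with the following property. Let $K\subset X$ be nonempty, closed and convex, let $F$ satisfy (A1)–(A4), and let $T_1,\dots,T_N:K\to X$ be $k$-strict pseudocontractions. Suppose that $\mathcal F$ contains a point within distance $1$ of a given $u\in X$. Given $k$ and $\varepsilon\in(0,1]$, the method finds a point $x$ and a resolvent value $z$ at $x$ such that*

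$$\|x-z\|\le\varepsilon,\qquad \max_{i\le N}\|z-T_iz\|\le\varepsilon.$$

*It uses at most $\exp\big(C((1-k)\varepsilon)^{-46}\big)$ evaluations of the resolvent and of each $T_i$. In particular, $X$ has a logarithmic rate.*

*Proof.* **Step 1. The space.** Restrict the norm of Lemma 2.5 to the coordinates $2^i$, $i\ge25$, and relabel coordinate $2^i$ as $i$. We first show that, for $m\ge25$ and nonnegative sequences $\mu_j$ supported in $[m,\infty)$,

$$\sum_{j\le2^m}\|\mu_j\|_T\le4\Big\|\sum_{j\le2^m}\mu_j\Big\|_T. \tag{3.15}$$

Put $n=2^m$ and $\mu=\sum\mu_j$. Partition the support of $\mu$ according to the values of the $n$ functions $c_j=\lceil n\mu_j/\mu\rceil$. There are at most $(n+1)^n$ parts. On each part the $c_j$ are constant, $\mu_j\le c_j\mu/n$, and $\sum_jc_j\le2n$. Lemma 2.5 gives (3.15).

Put $p_m=1+m^{-1/2}$. For finitely supported $\mu\ge0$ supported in $[m,\infty)$, define the usual lower-estimate renorming

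$$\Psi_m(\mu)=\sup\Big\{\Big(\sum_j\|\mu_j\|_T^{p_m}\Big)^{1/p_m}:\ \mu_j\ge0,\ \sum_j\mu_j=\mu\Big\},$$

where the sums are finite. The function $\Psi_m$ is positively homogeneous and monotone. Splitting each $\mu_j$ proportionally shows that it is subadditive. Concatenating decompositions shows that $\Psi_m^{p_m}$ is superadditive. Furthermore,

$$\|\mu\|_T\le\Psi_m(\mu)\le8\|\mu\|_T. \tag{3.16}$$

Indeed, let $\|\mu\|_T=1$ and arrange $b_j=\|\mu_j\|_T$ in nonincreasing order. Iterating (3.15) gives $\sum_{j\le2^{mt}}b_j\le4^t$ for integers $t\ge0$. Hence

$$\sum_{2^{mt}\le j<2^{m(t+1)}}b_j^{p_m}\le4^{t+1}(4^t2^{-mt})^{p_m-1}\le4\big(16\cdot2^{-\sqrt m}\big)^t\le4\cdot2^{-t}.$$

Summing over $t$ proves (3.16).

Let $R_m$ be restriction to $[m,\infty)$, and put

$$\|f\|_0=\|f^2\|_T^{1/2},\qquad \|f\|_m=\Psi_m\big((R_mf)^2\big)^{1/2},\qquad \|f\|=\sup_{m\ge25}\|f\|_m.$$

The $\|\cdot\|_m$ are $2$-convex lattice seminorms, and $\|f\|_0\le\|f\|\le3\|f\|_0$. Let $Y$ be the completion under $\|\cdot\|$, and let $X=Y^*$.

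By Lemma 2.5, $Y$ is reflexive and contains no copy of $\ell_2$. Neither does $X$. Otherwise a normalized block sequence in $X$ would be equivalent to the basis of $\ell_2$. Norming vectors in $Y$ with the same supports would satisfy a lower $\ell_2$-estimate by duality and an upper one by $2$-convexity, which is impossible.

We record three properties. Since $p_m$ decreases,

$$\|R_{m'}f\|_m\le\|f\|_{m'}\quad(25\le m\le m'). \tag{3.17}$$

By (3.16) with $m=25$, disjointly supported vectors satisfy

$$\sum\|f_j\|_0^4\le64\Big\|\sum f_j\Big\|_0^4. \tag{3.18}$$

Finally, superadditivity gives $\Psi_m(\mu)+\Psi_m(\mu')\le2^{1-1/p_m}\Psi_m(\mu+\mu')$. Together with subadditivity, this yields

$$\|f+g\|_m^2+\|f-g\|_m^2\le2(1+m^{-1/2})\big(\|f\|_m^2+\|g\|_m^2\big). \tag{3.19}$$

**Step 2. Orthogonality outside few directions.** We claim that, for every $g\in B_Y$ and integer $\nu\ge2$, there is a subspace $W\subset X$ with $\dim W\le C\nu^{10}$ such that

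$$\|f+g\|^2\le1+2\|g\|^2+C/\nu,\quad\forall f\in B_Y\cap W^\perp. \tag{3.20}$$

By approximation, assume that $g$ is finitely supported. Put $\zeta=\nu^{-2}$ and $m_0=\nu^6$.

Partition the integers from $m_0$ to the last coordinate of $g$, if there are any, into successive maximal intervals $[\alpha,\beta]$ with $\|R_\alpha g-R_\beta g\|_0\le\zeta$. For each interval except the last, $\|R_\alpha g-R_{\beta+1}g\|_0>\zeta$. By (3.18), there are at most $64\zeta^{-4}+1$ intervals.

On $[\alpha,\beta]$, the function $m\mapsto\|R_\beta g\|_m$ is nondecreasing by (3.17), and takes values in $[0,1]$. Divide this interval into at most $\zeta^{-1}+1$ subintervals on which the function varies by at most $\zeta$. For a subinterval starting at $c$, the Hahn–Banach theorem gives $\phi\in X$ with

$$|\phi(h)|\le\|R_\beta h\|_c\quad(h\in Y),\qquad \phi(g)=\|R_\beta g\|_c.$$

For every $m$ in that subinterval, $|\phi(h)|\le\|h\|_m$ and $\phi(g)\ge\|g\|_m-4\zeta$.

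Let $W$ be spanned by all these functionals and the coordinate functionals below $m_0$. Its dimension is at most $C\nu^{10}$. If $f\in B_Y\cap W^\perp$ and $m\ge m_0$, then

$$\|g+tf\|_m\ge\|g\|_m-4\zeta,\quad t\in\mathbb R.$$

This is also true, trivially, when $m$ lies beyond the support of $g$.

Set $\psi(t)=\|g+tf\|_m^2-\|g\|_m^2-t^2\|f\|_m^2$. Then $\psi(0)=0$ and $\psi(-1/\nu)\ge-9\nu^{-2}$. By (3.19),

$$\psi(t+1/\nu)+\psi(t-1/\nu)-2\psi(t)\le10\nu^{-3},\quad0\le t\le1.$$

Each of the $\nu$ consecutive increments of $\psi$ from $0$ to $1$ is therefore at most $19\nu^{-2}$. Hence

$$\|f+g\|_m^2\le1+\|g\|^2+19/\nu\quad(m\ge m_0).$$

For $m<m_0$, use $f=R_{m_0}f$, subadditivity and (3.17) to obtain

$$\|f+g\|_m^2\le\|g\|^2+\|f+g\|_{m_0}^2.$$

This proves (3.20).

**Step 3. Finite lists of descent steps.** Let $0<\varepsilon\le1$ and $\delta(\varepsilon)=\varepsilon^2/242$. Consider a set of either of the forms

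$$\{v\in2B_X:g(v)\ge\varepsilon\},\quad\text{where }g\in Y,\ \|g\|=1, \tag{3.21}$$

$$\{v\in2B_X:\|v-e\|\le\|v\|\},\quad\text{where }e\in X,\ \|e\|\ge\varepsilon. \tag{3.22}$$

We claim that there is $D\subset X$, with at most $\exp(C\varepsilon^{-21})$ elements, such that every $v$ in the set satisfies

$$\operatorname{dist}(v,D)\le\|v\|-\delta(\varepsilon). \tag{3.23}$$

In case (3.22), choose a unit vector $g\in Y$ with $g(e)=\|e\|$. In both cases put $t=\varepsilon/11$, and apply Step 2 to $tg$ with $\nu$ of order $t^{-2}$. This gives $W$ with $\dim W\le Ct^{-20}$ and

$$\|f\pm tg\|\le1+2t^2,\quad f\in B_Y\cap W^\perp.$$

In case (3.22), also adjoin $e$ to $W$.

Suppose that $v\in2B_X$ and $\operatorname{dist}(v,W)\ge\|v\|-t^2$. There is $f\in B_Y\cap W^\perp$ with $f(v)\ge\|v\|-t^2$. Evaluating $f\pm tg$ at $v$ gives $|g(v)|\le5t$, so $v$ is not in (3.21). If $v$ belonged to (3.22), then

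$$\|v\|+4t^2\ge(f-tg)(v-e)\ge\|v\|-6t^2+t\|e\|.$$

This would give $\|e\|\le10t<\varepsilon$, a contradiction.

Thus every $v$ in the given set is at distance less than $\|v\|-t^2$ from some point of $W$, necessarily in $4B_W$. A $t^2/2$-net of $4B_W$, with at most $(1+16/t^2)^{\dim W}$ points, is the required set $D$.

**Step 4. The method.** Put

$$\varepsilon_1=(1-k)\varepsilon,\qquad \eta=\delta(\varepsilon_1)/2,\qquad \kappa=\delta(\eta)\le\eta.$$

We explore a tree with root $u$, one generation at a time. At a node $x$, evaluate the resolvent to obtain $(z,z^*)$, and evaluate each $T_iz$.

1. If $\|z-x\|\ge\eta$, the children of $x$ are the points of $x+D$. Here $D$ is the list for (3.21), with $g=z^*/\|z^*\|$ and parameter $\eta$.
2. If $\|z-x\|<\eta$ and $\|T_iz-z\|>\varepsilon$ for some $i$, the children are the points of $z+D$. Here $D$ is the list for (3.22), with $e=(1-k)(T_iz-z)$ and parameter $\varepsilon_1$.
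3. Otherwise, stop and output $x$ and $z$.

Fix $p\in\mathcal F$ with $\|p-u\|\le1$, and consider a node $x$ with $\|p-x\|\le1$.

In the first case, (2.2) shows that $p-x$ belongs to (3.21). By (3.23), some child is within $\|p-x\|-\kappa$ of $p$.

In the second case, $v=p-z$ has norm at most $2$. Nonexpansiveness of $kI+(1-k)T_i$ gives $\|v-e\|\le\|v\|$. Thus some child is within

$$\|p-z\|-2\eta\le\|p-x\|-\kappa$$

of $p$.

Since distances are nonnegative, the method stops by generation $\lfloor1/\kappa\rfloor$. We have $1/\kappa\le C\varepsilon_1^{-4}$, and each node has at most $\exp(C\varepsilon_1^{-42})$ children. At most $\exp(C\varepsilon_1^{-46})$ nodes are therefore examined.

Finally, take $K\subset B_X$, $u=0$, $F=0$, $N=1$ and $k=0$. The resolvent is then determined from $K$ without evaluating $T$, so (1.3) holds with $a=46$. ∎

**Remark 3.4.** Theorem 3.3 bounds residuals and numbers of evaluations. It does not assert strong convergence, and we do not claim that its norm is uniformly convex or smooth. We do not know whether every weak Hilbert space has an equivalent norm with a logarithmic rate. Nor do we know whether a polynomial bound on $Q_X$ forces $X$ to be isomorphic to a Hilbert space.
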